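\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathbb{D}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vep}{\varepsilon}

\title[Sobolev inequality and $\Phi$-entropy]{Centered Sobolev inequality and
$\Phi$-entropy decay for diffusions: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives an elementary proof of a theorem of Cheng and Wu. Consider a
diffusion semigroup, symmetric or not, with invariant probability $\mu$, whose
generator domain is a core of the symmetrized Dirichlet form $\EE$. For
$p\ge0$, the inequality
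$$\frac{\mu(h^p)^{2/p}-\mu(h^2)}{p-2}\le C\,\EE[h],\qquad h\ge0,$$
holds if and only if an associated $\Phi$-entropy contracts by the factor
$e^{-2t/C}$ (on non-negative functions if $p\notin\{0,1\}$). The proof rests on
one Taylor expansion and is the same for all $p$. It needs no It\^o formula,
carr\'e du champ or algebra of test functions.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Centered Sobolev inequality}
Let $E$ be a Polish space, $\mu$ a Borel probability on $E$, and
$(\EE,\dd(\EE))$ a conservative Dirichlet form on $L^2(\mu)$. We write
$\mu(f)=\int f\,d\mu$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the
scalar product and norm of $L^2(\mu)$. Fix $p\in[0,\infty)$ and put, for
$0\le h\in L^2(\mu)$,
$$
J(h)=\begin{cases}
\frac1{p-2}\big[\mu(h^p)^{2/p}-\mu(h^2)\big], & p\ne0,2;\\[2pt]
\frac12\big[\mu(h^2\log h^2)-\mu(h^2)\log\mu(h^2)\big], & p=2;\\[2pt]
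\frac12\big[\mu(h^2)-\exp\mu(\log h^2)\big], & p=0.
\end{cases}
$$
We are concerned with the centered Sobolev inequality
\begin{equation}\label{S}
J(h)\le C\,\EE[h],\qquad 0\le h\in\dd(\EE),
\end{equation}
whose best constant is denoted by $C_S(p)$. The cases $p=1$ and $p=2$ are the
Poincar\'e and log-Sobolev inequalities. For sharp constants, see Beckner
\cite{Be89,Be93} on Gaussian space and the sphere, and Bakry and Ledoux
\cite{BL} under a curvature-dimension condition.

\subsection{Semigroup}
Let $(P_t)$ be a Markov semigroup which preserves $\mu$ and is strongly
continuous on $L^2(\mu)$, with generator $(\LL,\dd_2(\LL))$. We keep the labels
of \cite{CW} for the assumptions. The first one ties $\EE$ to $\LL$.

\smallskip
{\it {\bf (A1)} $\dd_2(\LL)$ is a dense subspace of $\dd(\EE)$ for the norm
$(\|v\|^2+\EE[v])^{1/2}$, and $\EE[v]=\langle v,-\LL v\rangle$ on
$\dd_2(\LL)$.}
\smallskip

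For a diffusion, the cases $p=1,2$ of \eqref{S} classically express the
exponential decay of variance and entropy \cite{Ba}. Cheng and Wu
\cite[Theorem 2.2]{CW} extended this to every $p\ge0$. Their proof is the
entropy method of Bakry and \'Emery \cite{BE}, as presented by Chafa\"\i\
\cite{Ch}; see also Bolley and Gentil \cite[\S1.4]{BG}. They assume, as (A2),
that $\dd_2(\LL)$ contains a dense algebra whose carr\'e du champ $\Gamma$
extends to $\dd(\EE)$. They identify martingale brackets with $\Gamma$, apply
It\^o's formula to get chain rules for $\LL$ and $\Gamma$, and conclude by
Gronwall's lemma and a substitution in each range of $p$. The passage from
bounded smooth functions to $L^1(\mu)$ and $\dd(\EE)$ is left implicit.

Of these steps we keep only Gronwall's lemma and one substitution $h=\psi(f)$.
The calculus of $\Gamma$ is replaced by the numerical fact
$$
\Phi(y)-\Phi(x)-\Phi'(x)(y-x)=(\psi(y)-\psi(x))^2+O(|y-x|^3),
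$$
averaged over a short step of the stationary process. We never apply $\LL$ or
$\EE$ to a composite function. Hence (A2) is not needed, ordinary truncations
are allowed, and the passage to the full domains takes a few lines. The
simplification is thus in the route from the assumptions to the theorem. If the
chain rules and a suitable core are granted in advance, the classical
computation takes two lines, and we do not claim to shorten those.

The ingredients have precedents. Taylor expansion under a small-increment
condition is how Kolmogorov \cite{Ko} derived the diffusion equations, and the
vanishing of the higher variations of a continuous martingale is standard
\cite[\S1.5]{KS}. The comparison of a nonlinear dissipation with the squared
increments of a power of $f$ goes back to Stroock \cite{St} and Varopoulos
\cite{Va}. The closest work we know is that of Gutowski and Kwa\'snicki
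\cite{GK}, who make such a comparison at small positive times for symmetric
regular Dirichlet forms, within the Beurling--Deny and Le Jan calculus. Bogdan,
Kutek and Pietruska-Pa{\l}uba \cite{BKP} study sums of the same Taylor
remainders along semimartingales, by stochastic integration.

The theorem and its proof are in \S2. In \S3 we comment on the diffusion
assumption and show that the sign condition in the theorem cannot be removed.

\section{Equivalence between Sobolev inequality and entropy decay}

\subsection{Framework} Our only other assumption is the following.

\smallskip
{\it {\bf (A3)} $(P_t)$ is a diffusion semigroup: it is the transition
semigroup of a continuous Markov process $(X_t,\FF_t)$, started from $\mu$,
whose square integrable martingales
$$
M_t(v)=v(X_t)-v(X_0)-\int_0^t\LL v(X_s)\,ds,\qquad v\in\dd_2(\LL),
$$
have continuous versions.}
\smallskip

The continuity of $M(v)$ is implicit in \cite{CW}, where It\^o's formula is
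applied without jump terms. It is automatic when $X$ is strong Markov, as in the
usual definition of a diffusion; see \S\ref{diffusion}.

Write $\Delta_tg=g(X_t)-g(X_0)$. As $X$ is stationary, for $g\in L^2(\mu)$,
\begin{equation}\label{Q}
\ee(\Delta_tg)^2=2\langle g,g-P_tg\rangle\ge\|g\|^2-\|P_tg\|^2,
\end{equation}
the gap in the inequality being $\|g-P_tg\|^2$.

\subsection{Exponential convergence in $\Phi$-entropy}

\begin{defn}
Let $I=(0,\infty)$ and $\psi(x)=x^{1/p}$ if $p>0$, and let $I=\rr$ and
$\psi(x)=e^{x/2}$ if $p=0$. On the closure $\bar I$ define
$$
\Phi(x)=\begin{cases}
(x-x^{2/p})/(p-2), & p\ne0,2;\\
\frac12\,x\log x, & p=2;\\
\frac12\,e^x, & p=0.
\end{cases}
$$
The $\Phi$-entropy of an $\bar I$-valued $f\in L^1(\mu)$ is
$H(f)=\mu(\Phi(f))-\Phi(\mu(f))\in[0,\infty]$.
\end{defn}

On $\bar I$, this $\Phi$ differs from the one in \cite{CW} by a positive factor
and a linear term, neither of which affects \eqref{decay} below. It is
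continuous, convex and bounded below. The map $\psi:I\to(0,\infty)$ is a
diffeomorphism, and
\begin{equation}\label{pair}
\Phi''=2(\psi')^2\ \text{ on }I,\qquad
H(f)=J(\psi(f))\ \text{ for bounded }f.
\end{equation}

\begin{thm}[Cheng and Wu \cite{CW}, who also assume (A2)]\label{main}
Assume {\bf (A1)} and {\bf (A3)}, and let $p\ge0$ and $0<C<\infty$. Then
\eqref{S} holds if and only if
\begin{equation}\label{decay}
H(P_tf)\le e^{-2t/C}H(f),\qquad t\ge0,
\end{equation}
for all $f\in L^1(\mu)$, where $f\ge0$ unless $p\in\{0,1\}$.
\end{thm}

For $p=1$ it is understood that $\Phi(x)=x^2-x$ on all of $\rr$. Continuity
enters the proof only through the next lemma.

\begin{lem}\label{key}
Let $f=\theta(v)$, where $v\in\dd_2(\LL)$ and $\theta$ is a Lipschitz map from
$\rr$ to a compact interval $K\subset I$. Then, as $t=1/n\to0$,
$$
\langle\Phi'(f),f-P_tf\rangle=\ee(\Delta_t\psi(f))^2+o(t).
$$
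\end{lem}

\begin{proof}
Put $\rho(x)=(|x|\wedge1)^3$. By Taylor's formula on $K$ and \eqref{pair},
$$
\big|\Delta_t\Phi(f)-\Phi'(f(X_0))\,\Delta_tf-(\Delta_t\psi(f))^2\big|
\le c\,|\Delta_tf|^3\le c'\rho(\Delta_tv).
$$
The term $\Delta_t\Phi(f)$ has mean zero, and $-\Phi'(f(X_0))\Delta_tf$ has
mean $\langle\Phi'(f),f-P_tf\rangle$. So it suffices to prove
\begin{equation}\label{small}
\ee\rho(\Delta_tv)=o(t).
\end{equation}
Let $M=M(v)$. Since $\rho(a+b)\le4\rho(a)+4b^2$ and
$\ee(\Delta_tv-M_t)^2\le t^2\|\LL v\|^2$, we may replace $\Delta_tv$ by $M_t$.

The increments $d_j=M_{j/n}-M_{(j-1)/n}$, $1\le j\le n$, all have the law of
$M_{1/n}$. Fix $\delta>0$ and let $\tau$ be the first $j$ with $|d_j|>\delta$
($\tau=\infty$ if there is none). Bound $\rho(d_j)$ by $\delta d_j^2$ for
$j<\tau$, by $1$ for $j=\tau$, and by $d_j^2$ for $j>\tau$. Martingale
increments are orthogonal, so
$\ee[\sum_{j>i}d_j^2\,|\,\FF_{i/n}]\le\ee[M_1^2\,|\,\FF_{i/n}]$. Using this for
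$i=0$ and on each event $\{\tau=i\}$, we get
$$
n\,\ee\rho(M_{1/n})\le\delta\,\ee M_1^2+\ee\big[(1+M_1^2)1_{\{\tau\le n\}}\big].
$$
As $M$ is uniformly continuous on $[0,1]$, $1_{\{\tau\le n\}}\to0$ almost
surely. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
{\bf Step 1: \eqref{decay} implies \eqref{S}.} Let
$T_kx=(x\vee\frac1k)\wedge k$. For $v\in\dd_2(\LL)$ put $h=T_kv$ and
$f=\psi^{-1}(h)$. Then, along $t=1/n$,
\begin{align*}
(1-e^{-2t/C})J(h)&\le H(f)-H(P_tf)
 &&\text{by \eqref{pair}, \eqref{decay}}\\
&\le\langle\Phi'(f),f-P_tf\rangle &&\text{by convexity}\\
&\le\ee(\Delta_tv)^2+o(t)
 &&\text{by Lemma \ref{key}, } |\Delta_th|\le|\Delta_tv|\\
&=2t\,\EE[v]+o(t) &&\text{by \eqref{Q}, (A1).}
\end{align*}
Hence $J(T_kv)\le C\,\EE[v]$. The left side is $L^2$-continuous in $v$, so by
(A1) this holds for all $v\in\dd(\EE)$. For $v\ge0$ let $k\to\infty$. The
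integrands in $J$ are monotone near $0$ and near $\infty$, so $J(T_kv)\to J(v)$
by monotone convergence. This proves \eqref{S}.

\smallskip
{\bf Step 2: \eqref{S} implies \eqref{decay} for $f$ with values in a compact
interval $K\subset I$.} The class of functions with values in a given compact
interval is stable under $P_t$. Its members in $\dd_2(\LL)$ are $L^2$-dense in
it, since $\vep^{-1}\int_0^\vep P_sg\,ds\to g$. Also, $H$ and $J$ are
$L^2$-continuous on $K$-valued and $\psi(K)$-valued functions respectively.

For $\psi(K)$-valued $h\in\dd_2(\LL)$, by \eqref{Q}, (A1) and \eqref{S},
$$
\ee(\Delta_th)^2\ge\|h\|^2-\|P_th\|^2=2\int_0^t\EE[P_sh]\,ds
\ge\frac2C\int_0^tJ(P_sh)\,ds.
$$
By density, the inequality between the two ends holds for every
$\psi(K)$-valued $h$. Therefore
\begin{equation}\label{low}
\liminf_{t\to0}\frac1t\,\ee(\Delta_th)^2\ge\frac2C\,J(h).
\end{equation}
Now let $f\in\dd_2(\LL)$ be $K$-valued and $u=P_sf$. As $s\mapsto P_sf$ is
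$C^1$ in $L^2(\mu)$ and $\Phi''$ is bounded on $K$, we may differentiate
$H(P_sf)$. Lemma \ref{key}, with $v=u$ and $\theta$ the projection onto $K$,
and \eqref{low} give
$$
-\frac d{ds}H(P_sf)=\langle\Phi'(u),-\LL u\rangle
=\lim_{n\to\infty}n\,\ee(\Delta_{1/n}\psi(u))^2\ge\frac2C\,H(P_sf).
$$
So $e^{2s/C}H(P_sf)$ is non-increasing. By density, \eqref{decay} holds for all
$K$-valued $f$.

\smallskip
{\bf Step 3: general $f$.} Let $f_k$ be the projections of $f$ onto compact
intervals increasing to $I$. Then $f_k\to f$ and $P_tf_k\to P_tf$ in
$L^1(\mu)$, and $H(f_k)\to H(f)$ by monotone convergence as in Step 1. Since
$\Phi$ is bounded below, Fatou's lemma yields
$$H(P_tf)\le\liminf_{k\to\infty}H(P_tf_k)\le e^{-2t/C}H(f).$$
For $p=1$, $H$ is the variance and is unchanged by adding constants. Step 2 then
covers every bounded $f$, and the same limit works with $I=\rr$.
\end{proof}

Step 2 uses \eqref{S} only for $h$ bounded away from $0$ and $\infty$. The
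theorem therefore also holds when \eqref{S} is stated for such $h$ only, as is
done for $p=0$ in \cite[(1.5)]{CW}.

\section{Remarks on the assumptions}

This section compares our statement with that of \cite{CW}. It is not used in
\S2.

\subsection{The diffusion assumption}\label{diffusion}
We recall the classical reason why $M(v)$ is continuous when $X$ is continuous
and strong Markov (under the usual conditions on $(\FF_t)$). Let
$v=\int_0^\infty e^{-s}P_sg\,ds$ with $g$ bounded and Borel. The process
$e^{-t}v(X_t)+\int_0^te^{-s}g(X_s)\,ds$ is the optional projection of
$\int_0^\infty e^{-s}g(X_s)\,ds$, hence a c\`adl\`ag martingale. It is
predictable because $X$ is, and predictable martingales are continuous
\cite{DM}. So $M(v)$ is continuous. Such $v$ are dense in $\dd_2(\LL)$ for the
graph norm, and Doob's inequality gives the general case.

One may instead define a diffusion by the chain rule \cite[(2.1)]{CW}, which
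gives $\LL F(v)=F'(v)\LL v+F''(v)\Gamma[v]$ for smooth $F$ when $v$ and $\LL v$
are bounded. The proof applies in this case too, since it needs only
\eqref{small}. Indeed, the chain rule shows that
$\ee(\Delta_tv)^4=\sum_j\binom4j\langle(-v)^{4-j},P_tv^j\rangle$ has derivative
zero at $t=0$. The Cauchy--Schwarz inequality then gives \eqref{small} for such
$v$. It extends to $\dd_2(\LL)$ by graph-norm density, \eqref{Q} and
$\rho(a+b)\le4\rho(a)+4b^2$.

\subsection{The sign condition}
In \cite{CW}, $\Phi$ is written as $|x|^{2/p}$ for $0<p<2$, $|x|\log|x|$ for
$p=2$ and $-|x|^{2/p}$ for $p>2$. The decay is displayed for $f\in L^1(\mu)$,
while the proof treats positive $f$. For each $p\notin\{0,1\}$ the statement has
to be read with $f\ge0$: in the following examples, with $H$ built from these
even functions, \eqref{S} holds and \eqref{decay} fails for some signed $f$.

\smallskip
{\bf Case 1: $p\ge2$.} Take $\LL=d^2/dx^2$ on the circle, where
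$C_S(p)<\infty$, and $f=\cos kx$. Then $H(f)$ is negative and independent of
$k\ge1$, while $H(P_tf)\to0$ as $k\to\infty$ for each $t>0$.

\smallskip
{\bf Case 2: $1<p<2$.} For $\LL=d^2/dx^2-x\,d/dx$ on $\rr$, \eqref{S} holds
with $C=1$ \cite{Be89}. For $f(x)=x$ we have
$H(P_tf)=e^{-2t/p}H(f)>e^{-2t}H(f)$.

\smallskip
{\bf Case 3: $0<p<1$.} Put $q=2/p>2$. Take the symmetric diffusion on $[0,1]$
with $\EE[h]=\int_0^1(h')^2dx$ and
$\mu=(1-\vep)\delta_0+\vep(1-\vep)\delta_1+\vep^2dx$. Since
$\mu((h-h(0))^2)\le\vep\,\EE[h]$, we have $C_S(1)\le\vep$. The bound
$C_S(p)\le C_S(1)/p$ for $0<p<1$, recalled in \cite[Theorem 1.2]{CW}, gives
\eqref{S} with $C=\vep/p$. Suppose that \eqref{decay} holds for all smooth $f$
and all $\vep\in(0,1)$. Differentiating at $t=0$ gives
$$H(f)\le(q-1)\,\vep\,\EE[h],\qquad h=\operatorname{sgn}(f)|f|^{q/2}.$$
Fix $f(0)=1$ and $f(1)=-s<0$. Divide by $\vep$, let $\vep\to0$, and take the
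infimum over such $f$. We obtain
$$q-1+qs+s^q\le(q-1)(1+s^{q/2})^2,$$
which is false for small $s$ because $q>2$.

\end{document}
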